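# A Distributed Method for Locally Coupled Stochastic MPECs with Query and Round Complexity Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic mathematical programs with equilibrium constraints (MPECs) on a network. Each agent owns a block of the decision and of the equilibrium, can evaluate its own Lipschitz cost, and sees the lower level only through inexact equilibrium responses. The lower level is strongly monotone, has Lipschitz data, and is local: each agent's equilibrium condition involves at most $s$ variables, held by at most $d$ neighboring agents. Given sufficiently accurate responses, our method finds a $(\delta,\epsilon)$-Goldstein stationary point with $O(s\delta^{-1}\epsilon^{-3})$ equilibrium queries and $O(d\,\delta^{-1}\epsilon^{-3}\log(1/\epsilon))$ communication rounds. For fixed Lipschitz, monotonicity and initial-gap constants, neither count depends on the dimension, the number of agents, or a spectral gap. General zeroth-order methods pay the full dimension in place of $s$. Inverse-polynomial accuracy suffices for smooth maps with local polyhedral moving constraints. For general convex constraints, the required accuracy depends on the instance. We also show that $\Omega(s)$ queries are necessary, and that methods using the responses only through cost values can need a number of queries linear in the network size, even on a binary tree.

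## I. INTRODUCTION

We consider $m$ agents on an undirected graph who jointly solve

$$
\begin{aligned}
\text{minimize}_{x\in\mathbb R^n}\quad & f(x)\triangleq \mathbb E_\xi\Big[\sum_{i=1}^m h_i\big(x_i,z_i(x,\xi),\xi\big)\Big]\\
\text{subject to}\quad & z(x,\xi)\in \mathrm{SOL}\big(\mathcal Z(x,\xi),F(x,\bullet,\xi)\big).
\end{aligned}\tag{1}
$$

Agent $i$ controls the block $x_i\in\mathbb R^{n_i}$ and observes the block $z_i\in\mathbb R^{p_i}$ of the equilibrium $z\in\mathbb R^p$. The constraint is a variational inequality (VI): $z\in\mathcal Z(x,\xi)$ and $F(x,z,\xi)^T(z'-z)\ge0$ for all $z'\in\mathcal Z(x,\xi)$. The agents know neither $F$ nor $\mathcal Z$. They can submit a joint decision and observe an approximation of the resulting equilibrium, which we call one *equilibrium query*.

The coupling is local, in that the $i$th blocks of $F$ and $\mathcal Z$ depend only on the variables of agent $i$ and its neighbors. Incentive design in a network game with unknown utilities is a typical example. If $F$ and $\mathcal Z$ do not depend on $\xi$, then (1) is a locally coupled instance of the single-stage problem of Ebrahimi, Shanbhag and Yousefian [1].

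Implicit programming eliminates $z$ and minimizes the nonsmooth nonconvex function $f$ [4], [5]. Complexity guarantees based on randomized smoothing were obtained in [3] and carried to networks in [1], [2]. With exact responses, the bound of [2] is $O(n^{3/2}\delta^{-1}\epsilon^{-4})$ in our notation. The centralized method of Kornowski and Shamir [6], applied to $f$, needs $O(n\delta^{-1}\epsilon^{-3})$ queries. Xia and Yuan [7] proved this rate optimal, in a range of parameters, for unstructured function-value oracles.

Fischer and Paccagnan [8] use the whole response vector and reduce the variance, but their bound retains a factor $n^{3/2}$. Hypergradient methods such as [9], [10] require derivatives of the followers' model. Even with stochastic gradients, the best consensus-based bound we know of has a communication cost that grows with the inverse spectral gap [11].

**Gap.** In a network, $n$ grows with $m$, so the query bounds above grow with the system. Locality does not obviously help, because a change in one $x_i$ moves every $z_j$ and the Jacobian of $z$ is dense. One can truncate the dependence at distance $O(\log(1/\epsilon))$, as in networked reinforcement learning [12]. But on a bounded-degree graph such a ball can contain $\epsilon^{-c}$ agents, where $c$ grows with the degree and the condition number. To our knowledge, no existing method attains the stochastic first-order rate $\delta^{-1}\epsilon^{-3}$ from responses alone, uniformly in the size of the network.

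**Contributions.** We assume throughout that the lower level is local and strongly monotone and that the data are Lipschitz (Assumptions 1–4).

**(i)** We give a distributed method that needs $O(s\delta^{-1}\epsilon^{-3})$ sufficiently accurate queries and $O(d\,\delta^{-1}\epsilon^{-3}\log(1/\epsilon))$ rounds on any graph (Theorem 1). From $s+1$ responses, each agent learns the linear relations that hold among its neighborhood's variables. Together these relations define a sparse matrix whose kernel approximates the tangent space of the equilibrium set. Its relevant block is well conditioned regardless of the network size.

**(ii)** For smooth $F$ and local polyhedral sets that move smoothly with $x$, we show that inverse-polynomial accuracy suffices. No strict complementarity or linear independence condition is needed. For general convex sets we prove only that some instance-dependent accuracy suffices.

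**(iii)** We prove that every method needs $\Omega(s)$ queries. We also give binary-tree instances on which methods that see only cost values, as the upper-level iteration of [1] does, need $\Omega(m)$ queries. On these instances our method needs an arbitrarily small power of $m$ (Proposition 1).

Several ingredients come from earlier work. Recovering a sparse matrix from few products goes back to [13]; see [14] for Gaussian probes. Local relations are inferred from global responses in modular response analysis [15] and in localized data-driven control of linear systems [16]. Sums of local projectors appear in tangent space alignment [17]. Our outer loop is a momentum form of the online-to-nonconvex conversion [18], [19], with a shared interpolation weight as in [11]. Lemma 6 uses Widman's hole-filling device [20], and was suggested by the boundedness of truncation on fractional Sobolev spaces [21].

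**Outline of the paper.** Section II collects facts on smoothing. Section III states the method and the assumptions, and Section IV proves the main theorem. Section V gives the lower bounds, and Section VI concludes.

**Notation.** Vector norms are Euclidean, matrix norms are spectral, and $\mathbf I$ is the identity. We write $w=(x,z)$ and $w_i=(x_i,z_i)\in\mathbb R^{k_i}$, where $k_i=n_i+p_i\ge1$. The set $\mathcal N_i$ consists of $i$ and its neighbors, and $E_i$ selects the coordinates $(w_j)_{j\in\mathcal N_i}$. We put

$$
s\triangleq\max_i\sum_{j\in\mathcal N_i}k_j,\qquad d\triangleq\max_i|\mathcal N_i|,\qquad\text{so that}\qquad \sum_iE_i^TE_i\preceq d\,\mathbf I .
$$

Subscripts $x$ and $z$ denote the corresponding blocks of a vector or matrix. We omit $\xi$ when it is fixed. All data are jointly measurable, and $f$ is finite.

## II. Preliminaries

For Lipschitz $f$, let $\partial_\delta f(x)$ be the convex hull of the Clarke subdifferentials at points within distance $\delta$ of $x$ [23]. We call $x$ *$(\delta,\epsilon)$-stationary* if $\mathrm{dist}(0,\partial_\delta f(x))\le\epsilon$. For $h:\mathbb R^k\to\mathbb R$, let $h^\rho(w)$ be the average of $h$ over the ball of radius $\rho$ around $w$. Given $\delta>0$ and $0<\epsilon\le L$, put

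$$
\sigma\triangleq\frac{\delta}{2\big(\sqrt n+\sqrt{2\ln(8L/\epsilon)}\big)} .\tag{2}
$$

**Lemma 1.** (i) [3, Lemma 1] Let $h$ be $L_0$-Lipschitz. Then $|h^\rho-h|\le L_0\rho$, the gradient $\nabla h^\rho$ is $(kL_0/\rho)$-Lipschitz, and, for $e$ uniform on the unit sphere,

$$\nabla h^\rho(w)=\tfrac k\rho\,\mathbb E\big[(h(w+\rho e)-h(w))e\big].$$

(ii) Let $f^\circ:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, and let $\tilde f$ be Lipschitz with $|\tilde f-f^\circ|\le\epsilon\sigma/8$. Put $\varphi(y)=\mathbb E\tilde f(y+\sigma U)$, where $U$ is standard Gaussian. Then $|\varphi-f^\circ|\le L\delta$, and $\mathrm{dist}(\nabla\varphi(y),\partial_{\delta/2}f^\circ(y))\le\epsilon/2$ for all $y$.

*Proof of (ii).* First, $|\varphi-f^\circ|\le L\sigma\sqrt n+\epsilon\sigma/8\le L\delta$. Gaussian integration by parts gives

$$\nabla\varphi(y)-\mathbb E\nabla f^\circ(y+\sigma U)=\sigma^{-1}\mathbb E\big[(\tilde f-f^\circ)(y+\sigma U)\,U\big].$$

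The inner product of the right side with any unit vector is at most $\epsilon/8$. By Gaussian concentration, $\mathbb P(\sigma\|U\|>\delta/2)\le\epsilon/(8L)$. Conditioning on $\sigma\|U\|\le\delta/2$ therefore changes $\mathbb E\nabla f^\circ(y+\sigma U)$ by at most $\epsilon/4$. The conditional mean lies in the compact convex set $\partial_{\delta/2}f^\circ(y)$. ∎

## III. Algorithm outline

Algorithm 1 is a momentum method in which each agent updates its own block. The scalars $r_k$ and the index $k_*$ come from a shared seed. Algorithm 2 supplies the search direction, and has two main design elements.

(i) The agents do not try to identify $F$. This is impossible in general, since constraints can make neighboring responses constant or collinear. Agent $i$ instead builds a matrix $Q_i$ that penalizes local variations it has not observed.

(ii) The sum $H$ of these penalties replaces the unknown lower-level Jacobian in the adjoint equation.

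**Algorithm 1** (distributed response alignment)

1. **Input:** $x^0,\gamma,T,N$. Set $u^1=0$.
2. For $k=1,\dots,N$, all agents in parallel:
   - draw a common $r_k$ uniformly from $[0,1]$;
   - set $y^k=x^{k-1}+r_ku^k$ and $x^k=x^{k-1}+u^k$;
   - call Algorithm 2 at $y^k$ to obtain $g^k$;
   - set $u^{k+1}=(1-1/T)u^k-\gamma g^k$.
3. **Return** $x^{k_*-1}$, with $k_*$ independent and uniform on $\{1,\dots,N-T+1\}$.

**Algorithm 2** (hypergradient from $s+1$ responses)

1. **Input:** $y$ and parameters $\sigma,\rho,t,\theta,q$.
2. Draw a fresh $\xi$ and independent standard Gaussians $U,v_1,\dots,v_s\in\mathbb R^n$, each agent drawing its own blocks. Set $X=y+\sigma U$.
3. With scenario $\xi$, query $X$ to get $\hat z^{(0)}$ and $X+tv_j$ to get $\hat z^{(j)}$. Let $\widehat W$ have columns $\big(v_j,(\hat z^{(j)}-\hat z^{(0)})/t\big)$, $j=1,\dots,s$.
4. Agent $i$ collects $Y_i=E_i\widehat W$ and forms $Q_i=(\mathbf I+\theta^{-2}Y_iY_i^T)^{-1}$. Write $H=\sum_iE_i^TQ_iE_i$.
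5. With $\hat w=(X,\hat z^{(0)})$ and fresh uniform unit vectors $e_l\in\mathbb R^{k_i}$, agent $i$ computes
$$c_i=\frac1{k_i\rho}\sum_{l=1}^{k_i^2}\big(h_i(\hat w_i+\rho e_l,\xi)-h_i(\hat w_i,\xi)\big)e_l .$$
6. Set $\psi^0=0$ and $\psi^{l+1}=\psi^l-(H_{zz}\psi^l-c_z)/d$ for $l=0,\dots,q-1$.
7. **Return** $g=c_x-H_{xz}\psi^q$.

The matrix $H$ is never assembled. To multiply by it, each agent gathers its neighbors' blocks, applies $Q_i$, and sends the results back. Thus Algorithm 2 takes $2q+3$ rounds, with at most $s^2$ numbers per message.

**Assumption 1 (locality).** The block $F_i(w,\xi)$ depends on $w$ only through $E_iw$. Also $\mathcal Z(x,\xi)=\prod_i\mathcal Z_i(x,\xi)$, where $\mathcal Z_i$ depends on $x$ only through $(x_j)_{j\in\mathcal N_i}$.

**Assumption 2 (lower level).** For each $\xi$, the map $F$ is $L_F$-Lipschitz on $\mathbb R^{n+p}$ and $\mu_F$-strongly monotone in $z\in\mathbb R^p$. The sets $\mathcal Z(x,\xi)$ are nonempty, closed and convex. For each $a$, the projection $x\mapsto\Pi_{\mathcal Z(x,\xi)}(a)$ is $L_Z$-Lipschitz.

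**Assumption 3 (upper level).** Each $h_i(\bullet,\xi)$ is $L_i$-Lipschitz on $\mathbb R^{k_i}$, and $\sum_iL_i^2\le L_h^2$.

**Assumption 4 (oracle).** A query at $(x,\xi)$ returns $\hat z$, of which agent $i$ sees $\hat z_i$. Conditionally on everything generated before the query, $\mathbb E\|\hat z-z(x,\xi)\|^2\le\tau^2$.

We use the constants

$$\kappa\triangleq L_F/\mu_F,\qquad K\triangleq2\kappa(3+L_Z)\ge6,\qquad L\triangleq2KL_h .$$

Dividing $F$ by $L_F$ does not change the VI, so the proofs of the lemmas take $L_F=1$. The next assumption is used only to quantify the required accuracy.

**Assumption 5 (smooth and polyhedral data).** We have $\mathcal Z_i(x,\xi)=\{z_i:A_iz_i\le b_i(x,\xi)\}$, where each $A_i$ has at most $\ell\ge1$ rows. The map $b(\bullet,\xi)$ is $1$-Lipschitz. Both $b(\bullet,\xi)$ and $F(\bullet,\xi)/L_F$ have $\beta$-Lipschitz Jacobians. The constant $\Lambda\ge1$ bounds the Lipschitz constants of the maps $\Psi_i(a,b_i)\triangleq\Pi_{\{z_i:A_iz_i\le b_i\}}(a)$ on their domains.

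**Remark 1.** Any Lipschitz $b$ can be made $1$-Lipschitz by scaling the constraints. Each $\Psi_i$ is piecewise linear, as shown in the proof of Lemma 6. Its Lipschitz constant is therefore finite and depends only on the local matrix $A_i$.

## IV. Convergence theory

Fix $\delta>0$, $0<\epsilon\le L$ and an initial-gap bound $\Delta$. Take $\sigma$ from (2), and set

$$
\begin{gathered}
\epsilon_0=\frac\epsilon{200},\quad T=\Big\lceil\frac{L^2}{\epsilon_0^2}\Big\rceil,\quad\gamma=\frac\delta{\epsilon T^2},\quad N=\Big\lceil\frac{(\Delta+2L\delta)\epsilon T}{\delta\epsilon_0^2}\Big\rceil,\quad\rho=\frac{\epsilon\sigma}{16L\sqrt m},\\
\vartheta=\frac{\epsilon_0}L,\quad q=\Big\lceil2K^2d\ln\frac{4K}\vartheta\Big\rceil,\quad\pi_0=\frac{\vartheta^2}{4(q+K)^2},\quad\theta=\frac{\vartheta\pi_0}{12K^2\sqrt d\,(ms)^{3/2}} .
\end{gathered}\tag{3}
$$

The output of Algorithm 2 can be written as

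$$
g=c_x+\hat J^Tc_z,\qquad\hat J\triangleq-\frac1d\sum_{l=0}^{q-1}(\mathbf I-H_{zz}/d)^lH_{zx}.\tag{4}
$$

Since $0\preceq H\preceq d\,\mathbf I$, we always have $\|\hat J\|\le q$. Also $\|c\|\le sL$, so $\|g\|\le(1+q)sL$. Every $y^k$ therefore lies in the ball $\mathcal X$ of radius $N\gamma T(1+q)sL$ around $x^0$. This ball does not depend on $t$ or $\tau$.

Lemma 2 shows that $z$ is Lipschitz, so its Jacobian $J$ exists at $X$ almost surely. For independent standard Gaussians $U,v$ and $X=y+\sigma U$, define

$$
\omega(t)\triangleq\sup_{y\in\mathcal X}\mathbb E\Big\|\frac{z(X+tv,\xi)-z(X,\xi)}t-J(X,\xi)v\Big\|^2 .
$$

We require the probe length $t$ and the accuracy $\tau$ to satisfy

$$
\omega(t)\le\frac{\pi_0\theta^2}{4s},\qquad\tau\le\min\Big\{\frac{t\theta}4\sqrt{\frac{\pi_0}s},\ \frac{\epsilon_0\rho}{2sL}\Big\}.\tag{5}
$$

The first lemma says that a variation of $z$ alone cannot look like a variation of the equilibrium in every neighborhood. This holds even if each neighborhood may explain it by a different variation of $x$.

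**Lemma 2.** Let Assumptions 1 and 2 hold, and fix $\xi$.

(i) The map $z(\bullet)$ is $K$-Lipschitz.

(ii) Suppose $z$ is differentiable at $x$ with Jacobian $J$, and put $B=\begin{bmatrix}\mathbf I\\ J\end{bmatrix}$. For all $b\in\mathbb R^p$ and $a_1,\dots,a_m\in\mathbb R^n$,

$$\|b\|^2\le K^2\sum_{i=1}^m\|E_i(0,b)-E_iBa_i\|^2 .$$

*Proof.* The natural residual $R(w)=z-\Pi_{\mathcal Z(x)}(z-F(w))$ is $(3+L_Z)$-Lipschitz and vanishes at equilibria. It satisfies the standard error bound [22]

$$\|z-z(x)\|\le2\kappa\|R(x,z)\|.\tag{6}$$

To see this, put $e=z-z(x)$ and $G=F(x,z)-F(x,z(x))$. Adding the projection inequality to the VI gives $\langle R-G,e-R\rangle\ge0$. Hence $\|e\|^2/\kappa\le\langle G,e\rangle\le2\|R\|\|e\|$.

(i) Apply (6) to $(x,z(x'))$ and use $R(x',z(x'))=0$.

(ii) The block $R_i$ is a $(3+L_Z)$-Lipschitz function of $E_iw$ alone. It vanishes at the equilibrium

$$(x+ra_i,\,z(x+ra_i))=(x,z(x))+rBa_i+o(r).$$

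Therefore, as $r\downarrow0$,

$$\|R_i(x,z(x)+rb)\|\le(3+L_Z)\,r\,\|E_i(0,b)-E_iBa_i\|+o(r).$$

Insert this in (6), divide by $r$, and let $r\downarrow0$. ∎

**Lemma 3.** Under Assumptions 1, 2, 4 and condition (5), we have $\mathbb E\|\hat J-J(X,\xi)\|^2\le\vartheta^2$ for every input $y\in\mathcal X$.

*Proof.* Let $V=[v_1,\dots,v_s]$, let $B$ be as in Lemma 2 at $(X,\xi)$, and write $\widehat W=BV+\Xi$.

*The good event.* By (5), $\mathbb E\|\Xi\|^2\le s(2\omega(t)+8\tau^2/t^2)\le\pi_0\theta^2$. So $\|\Xi\|\le\theta$ except with probability at most $\pi_0$.

Let the columns of $O_i$ be an orthonormal basis of the row space of $E_iB$. There are at most $s$ of them. Given $(X,\xi)$, the matrix $G_i=O_i^TV$ is standard Gaussian with $s$ columns and at most $s$ rows.

The squared Frobenius norm of the right inverse $G_i^+$ is $\sum_l\mathrm{dist}_l^{-2}$, where $\mathrm{dist}_l$ is the distance from row $l$ to the span of the other rows. Each distance stochastically dominates $|N(0,1)|$, so it is below $\pi_0/(ms)$ with probability at most $\pi_0/(ms)$. Except with probability at most $\pi_0$, we thus have

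$$\|G_i^+\|^2\le m^2s^3/\pi_0^2\quad\text{for all }i.$$

We now work on the intersection of these two events. We use the ridge identity

$$u^TQ_iu=\min_{a\in\mathbb R^s}\big\{\|u-Y_ia\|^2+\theta^2\|a\|^2\big\}.\tag{7}$$

*The block $H_{zz}$ is well conditioned.* Given $b\in\mathbb R^p$, let $u_i=E_i(0,b)$, and let $a_i$ attain (7) for $u_i$. Then

$$\|u_i-E_iBVa_i\|^2\le\big(\|u_i-Y_ia_i\|+\theta\|a_i\|\big)^2\le2u_i^TQ_iu_i .$$

Lemma 2(ii), applied to the vectors $Va_i$, gives

$$H_{zz}\succeq\mathbf I/(2K^2).\tag{8}$$

*The matrix $H$ nearly annihilates $B$.* Given a unit vector $e\in\mathbb R^n$, take $a_i=G_i^+O_i^Te$, or $a_i=0$ if $E_iB=0$. Since $E_iB=E_iBO_iO_i^T$, we have $E_iBVa_i=E_iBe$. Hence $E_iBe-Y_ia_i=-E_i\Xi a_i$, and (7) yields

$$e^TB^THBe\le2\theta^2\sum_i\|a_i\|^2\le2\theta^2(ms)^3/\pi_0^2 .$$

Using $H^2\preceq dH$, we obtain

$$\|H_{zx}+H_{zz}J\|\le\|HB\|\le\theta\sqrt{2d}\,(ms)^{3/2}/\pi_0\le\vartheta/(8K^2).\tag{9}$$

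*Conclusion.* Put $S=(\mathbf I-H_{zz}/d)^q$. By (8) and (3), $0\preceq S\preceq\frac\vartheta{4K}\mathbf I$. Summing the series in (4) gives

$$\hat J=(\mathbf I-S)\big(J-H_{zz}^{-1}(H_{zx}+H_{zz}J)\big).$$

By (8), (9) and $\|J\|\le K$, we get $\|\hat J-J\|\le\vartheta/2$ on the good event. Off it, $\|\hat J-J\|\le q+K$. Thus

$$\mathbb E\|\hat J-J\|^2\le\vartheta^2/4+2\pi_0(q+K)^2\le\vartheta^2 .\qquad∎$$

**Remark 2.** Inequality (8) plays the part that the spectral gap plays in consensus methods. It comes from strong monotonicity, so it does not deteriorate on long paths or poorly connected graphs.

Define $h^\rho(w,\xi)=\sum_ih_i^\rho(w_i,\xi)$, and put

$$\tilde f(x)=\mathbb E\,h^\rho(x,z(x,\xi),\xi),\qquad\varphi(y)=\mathbb E\tilde f(y+\sigma U).$$

Both $f$ and $\tilde f$ are $L$-Lipschitz, and Lemma 1(i) gives

$$|\tilde f-f|\le\rho\sqrt m\,L_h\le\epsilon\sigma/16.\tag{10}$$

**Lemma 4.** Under Assumptions 1–4 and condition (5), the output of Algorithm 2 at any $y\in\mathcal X$ satisfies $\|\mathbb Eg-\nabla\varphi(y)\|\le\epsilon_0$ and $\mathbb E\|g\|^2\le L^2$.

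*Proof.* Condition on everything before step 5, which fixes $\hat J$ and $\hat w$. Then $c_i$ is an average of $k_i^2$ independent vectors of norm at most $k_iL_i$ and mean $\nabla h_i^\rho(\hat w_i)$. So $c$ has mean $\nabla h^\rho(\hat w)$ and second moment at most $2L_h^2$. By (4), Lemma 3 and $K\ge6$,

$$\mathbb E\|g\|^2\le2L_h^2\big(1+(K+1)^2\big)\le L^2 .$$

Let $w=(X,z(X,\xi))$. Since $h^\rho$ is continuously differentiable, the chain rule and dominated convergence give $\nabla\varphi(y)=\mathbb E[B^T\nabla h^\rho(w)]$. Hence

$$\mathbb Eg-\nabla\varphi(y)=\mathbb E\big[B^T(\nabla h^\rho(\hat w)-\nabla h^\rho(w))\big]+\mathbb E\big[(\hat J-J)^T\nabla_zh^\rho(\hat w)\big].$$

Here $\|B\|\le2K$, and $\nabla h^\rho$ is $(sL_h/\rho)$-Lipschitz. The norm is therefore at most $sL\tau/\rho+\vartheta L_h\le\epsilon_0$. ∎

The next two lemmas show that (5) can be met.

**Lemma 5.** Under Assumptions 1 and 2, $\omega(t)\to0$ as $t\downarrow0$.

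*Proof.* The integrand is at most $4K^2\|v\|^2$. For each $\xi$ and $v$, it tends to zero for almost every $X$. The densities of $y+\sigma U$, for $y$ in the bounded set $\mathcal X$, have a common integrable majorant. Dominated convergence gives the claim. ∎

For polyhedral constraints, counting active sets would give an exponentially small $t$. The following bound avoids that count.

**Lemma 6.** Under Assumptions 1, 2 and 5, there are $\alpha,C_*>0$, depending only on $K,\Lambda,\ell$, such that

$$\omega(t)\le C_*\,n^2(1+\beta^2\sigma^2)(t/\sigma)^\alpha\qquad\text{for all }t>0 .$$

*Proof.* Fix $\xi$. The constants $C,C_1,C_2$ below depend only on $K,\Lambda,\ell$.

*Step 1: the local projections.* The domain of $\Psi_i$ is a convex polyhedron with nonempty interior. Choose linearly independent rows of $A_i$ to be active. The resulting candidate projection and its multipliers are linear in $(a,b_i)$. They satisfy the KKT conditions on a polyhedron defined by at most $\ell$ inequalities, and these polyhedra cover the domain.

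There is thus an arrangement of at most $\nu=\ell2^\ell$ hyperplanes such that $\Psi_i$ is linear on the closure of each open cell meeting its domain. These closures cover the domain. Each linear piece $D$ satisfies $\|D\|\le\Lambda$ and $\|D(a,0)\|\le\|a\|$.

A generic segment between two such cells crosses each separating hyperplane once, one at a time. Adjacent pieces agree on the hyperplane between them. Hence any two pieces $D,D'$ satisfy

$$\|(D-D')e\|\le2\Lambda\sum_{\mathbf n}|\mathbf n^Te|\qquad\text{for all }e,\tag{11}$$

where $\mathbf n$ runs over unit normals of the separating hyperplanes.

*Step 2: restriction to a line.* Let $z(r)=z(x+rv)$ and $w(r)=(x+rv,z(r))$. Put $y(r)=\Phi(w(r))$, where $\Phi(w)=(z-F(w)/\kappa,\ b(x))$. Then $z_i(r)=\Psi_i(y_i(r))$. The Jacobian of $\Phi$ has norm at most $3$ and is $2\beta$-Lipschitz. Strong monotonicity gives

$$\|\mathbf I-\nabla_zF/\kappa\|\le\lambda\triangleq\sqrt{1-\kappa^{-2}}<1 .$$

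Norms of functions are now taken in $L^2[0,1]$. Let $P_k$ average over the dyadic intervals of length $2^{-k}$, and put

$$\mathcal A_k=\|z'-P_kz'\|^2 .$$

Let $k'=k+j$, where $j\ge1$ will be chosen later, and put $\iota=2^{-j/2}$.

Freeze $\nabla\Phi$ at the left endpoint of each interval of generation $k$. This gives $y'=M_kw'+e_k$, where $M_k$ is piecewise constant and $\|e_k\|\le\Gamma2^{-k}$ with $\Gamma=8\beta K^2\|v\|^2$. The $x$-component of $w'$ is constant, and $M_k$ commutes with $P_k$ and $P_{k'}$. Therefore

$$
\begin{aligned}
y'-P_ky'&=M_k(0,z'-P_kz')+(e_k-P_ke_k),\\
\|y'-P_ky'\|^2&\le2\mathcal A_k+2\Gamma^24^{-k},\\
\|P_{k'}y'-P_ky'\|^2&\le2(\mathcal A_k-\mathcal A_{k'})+2\Gamma^24^{-k}.
\end{aligned}\tag{12}
$$

For each $i$ and each of its hyperplanes, let $\eta(r)$ be the signed distance from $y_i(r)$ to the hyperplane. Let $\Omega_k(\eta)$ be the union of the closed intervals of generation $k$ on which $\eta$ has a zero. Summing over all these functions, define

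$$\mathcal W_k=\sum_\eta\int_{\Omega_k(\eta)}(P_k\eta')^2,\qquad\mathcal S=\sum_\eta\int_{\Omega_{k'}(\eta)}(P_k\eta')^2 .$$

*Step 3: contraction up to switching.* Let $D(r)$ be block diagonal, with $i$th block the linear piece of the first cell whose closure contains $y_i(r)$. Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Hence $z'=Dy'$ almost everywhere.

Let $\bar D$ be $D$ frozen at the left endpoints of generation $k'$. Then $\bar DP_ky'$ is constant on the intervals of that generation, so

$$\sqrt{\mathcal A_{k'}}\le\|D(y'-P_ky')\|+\|(D-\bar D)P_ky'\| .$$

If a hyperplane separates the cells used by $D(r)$ and $\bar D(r)$, then $r\in\Omega_{k'}(\eta)$ for the corresponding $\eta$. Using (11), Cauchy–Schwarz and the first line of (12), we get

$$\sqrt{\mathcal A_{k'}}\le\lambda\sqrt{\mathcal A_k}+\Lambda\Gamma2^{-k}+2\Lambda\sqrt{\nu\mathcal S}.\tag{13}$$

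*Step 4: the switching term.* Fix $\eta$ and a closed interval $I$ of generation $k$ on which it has a zero. Let $a$ be the value of $P_k\eta'$ on $I$. Let $\chi$ be the indicator of the segment between the first and last zeros in $I$, and let $\mu$ be the length of that segment. Then $|\Omega_{k'}(\eta)\cap I|\le\mu+2\iota^2|I|$.

If $\mu\le\iota|I|$, the contribution of $I$ to $\mathcal S$ is at most $3\iota|I|a^2$.

If $\mu>\iota|I|$, the contribution is at most $3\mu a^2$. Since $\eta$ vanishes at both ends of the segment,

$$0=\langle\eta',\chi\rangle=\mu a+\langle P_{k'}\eta'-P_k\eta',\chi\rangle+\langle\eta'-P_{k'}\eta',\chi-P_{k'}\chi\rangle .$$

The function $\chi$ is nonconstant on at most two intervals of generation $k'$, with variance at most $1/4$ on each. So $\|\chi-P_{k'}\chi\|^2\le\iota^2|I|\le\iota\mu$. Cauchy–Schwarz now gives

$$\mu a^2\le2\int_I(P_{k'}\eta'-P_k\eta')^2+2\iota\int_I(\eta'-P_k\eta')^2 .$$

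Sum over $I$ and $\eta$, recalling that each $y_i$ has at most $\nu$ associated functions $\eta$. By (12),

$$\mathcal S\le3\iota\mathcal W_k+12\nu\big(\mathcal A_k-\mathcal A_{k'}+\iota\mathcal A_k+2\Gamma^24^{-k}\big).\tag{14}$$

Writing $P_{k'}\eta'=P_k\eta'+(P_{k'}\eta'-P_k\eta')$ also gives

$$\mathcal W_{k'}\le2\mathcal S+4\nu\big(\mathcal A_k-\mathcal A_{k'}+\Gamma^24^{-k}\big).\tag{15}$$

*Step 5: geometric decay.* Square (13) using $(\lambda a+b)^2\le\lambda a^2+b^2/(1-\lambda)$, add (15), and insert (14). For some $C\ge1$ independent of $j$,

$$\mathcal A_{k'}+\mathcal W_{k'}\le\lambda\mathcal A_k+C\big(\mathcal A_k-\mathcal A_{k'}+\iota(\mathcal A_k+\mathcal W_k)+\Gamma^24^{-k}\big).$$

Choose the least $j$ with $C\iota\le(1-\lambda)/2$. Put

$$\mathcal V_k=(1+C)\mathcal A_k+\mathcal W_k,\qquad\varrho=1-\frac{1-\lambda}{2(1+C)}\in[\tfrac34,1).$$

Then $\mathcal V_{k+j}\le\varrho\mathcal V_k+C\Gamma^24^{-k}$. Iterating gives $\mathcal V_{lj}\le\varrho^l(\mathcal V_0+2C\Gamma^2)$, where $\mathcal V_0\le4K^2(1+C+9\nu)\|v\|^2$.

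Define $\alpha\in(0,1/2)$ by $4^{-\alpha j}=\varrho$. Since $\mathcal A_k$ is nonincreasing,

$$\mathcal A_k\le C_1(\|v\|^2+\beta^2\|v\|^4)\,4^{-\alpha k}.$$

*Step 6: finite differences.* For $t<1$, choose $k$ with $\sqrt t\le2^{-k}<2\sqrt t$. Outside a set of measure at most $\sqrt t$, the segment $[r,r+t]$ lies in one interval of generation $k$. For such $r$, the finite-difference error is the average of $z'-P_kz'$ over $[r,r+t]$, minus its value at $r$. Hence

$$
\int_0^1\Big\|\frac{z(r+t)-z(r)}t-z'(r)\Big\|^2dr\le4\mathcal A_k+4K^2\|v\|^2\sqrt t\le C_2(\|v\|^2+\beta^2\|v\|^4)t^\alpha .\tag{16}
$$

The final bound also holds for $t\ge1$, by Lipschitz continuity.

In the definition of $\omega$, condition on $\xi$, on $v$, and on the component of $U$ orthogonal to $v$. Split the range of the remaining Gaussian coordinate into unit intervals. The suprema of its density over these intervals sum to at most $2$. On each interval, apply (16) with direction $\sigma v/\|v\|$ and step $t\|v\|/\sigma$. This gives

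$$\omega(t)\le2C_2(1+\beta^2\sigma^2)(t/\sigma)^\alpha\,\mathbb E\|v\|^{2+\alpha}.$$

Finally, $\mathbb E\|v\|^{2+\alpha}\le1+\mathbb E\|v\|^4\le4n^2$. ∎

We can now state the main result. Its principal case is $f^\circ=f$. The extra freedom is used in Remark 4.

**Theorem 1.** Let Assumptions 1–4 hold, with $\delta>0$ and $0<\epsilon\le L$. Let $f^\circ$ be $L$-Lipschitz, with $|f^\circ-f|\le\epsilon\sigma/16$ and $f^\circ(x^0)-\inf f^\circ\le\Delta$. Run Algorithm 1 with the parameters (2)–(3), and with $t,\tau$ satisfying (5).

With probability at least $3/4$, the output is $(\delta,\epsilon)$-stationary for $f^\circ$. The method uses

$$(s+1)N=O\Big(\frac{s\,L^2(\Delta+L\delta)}{\delta\epsilon^3}\Big)$$

equilibrium queries, $O(K^2d\ln(KL/\epsilon)\,N)$ communication rounds, and at most $(s^2+1)N$ evaluations of each $h_i$. The implied constants are absolute. Moreover:

(i) Condition (5) holds for every $t$ below an instance-dependent threshold and every correspondingly small $\tau>0$.

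(ii) Under Assumption 5, one can choose $t$ and $\tau$ from the problem constants alone, with

$$\tau=\delta\,\big(2msd(1+\beta\delta)L/\epsilon\big)^{-C},$$

where $C$ depends only on $K,\Lambda,\ell$.

*Proof.* By (10), Lemma 1(ii) applies to $\varphi$ and $f^\circ$. In particular, $\varphi(x^0)-\inf\varphi\le\Delta'\triangleq\Delta+2L\delta$. Define $M\ge0$ by

$$M^2=\frac1N\sum_{k=1}^{N+1}\mathbb E\|u^k\|^2 .$$

Averaging over $r_k$ gives $\mathbb E\langle\nabla\varphi(y^k),u^k\rangle=\mathbb E[\varphi(x^k)-\varphi(x^{k-1})]$. Lemma 4, applied conditionally on the past and on $r_k$, then yields

$$\sum_{k=1}^N\mathbb E\langle g^k,u^k\rangle\ge-\Delta'-\epsilon_0NM .$$

Square the momentum update and sum over $k$. Since $u^1=0$ and $1-(1-1/T)^2\ge1/T$,

$$\frac1T\sum_{k=1}^{N+1}\|u^k\|^2\le-2\gamma\Big(1-\frac1T\Big)\sum_{k=1}^N\langle g^k,u^k\rangle+\gamma^2\sum_{k=1}^N\|g^k\|^2 .$$

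Take expectations and put $a=M/(\gamma T)$. By (3),

$$a^2\le\frac{2\Delta'}{N\gamma T}+2\epsilon_0a+\frac{L^2}T\le3\epsilon_0^2+2\epsilon_0a .$$

Hence $a\le3\epsilon_0$. Since $N\ge2T$, the index $k_*$ takes each value with probability at most $2/N$. Therefore

$$\mathbb E\|u^{k_*+l}\|\le\sqrt2\,M\le3\sqrt2\,\gamma T\epsilon_0\qquad(0\le l\le T).\tag{17}$$

Let $\mathcal K=\{k_*,\dots,k_*+T-1\}$. By (17),

$$\mathbb E\max_{k\in\mathcal K}\|y^k-x^{k_*-1}\|\le3\sqrt2\,\gamma T^2\epsilon_0\le\delta/40 .$$

Summing the momentum update over $\mathcal K$ gives

$$\gamma\sum_{k\in\mathcal K}g^k=u^{k_*}-u^{k_*+T}-\frac1T\sum_{k\in\mathcal K}u^k .$$

By (17), the average of the $g^k$ over $\mathcal K$ has expected norm at most $9\sqrt2\,\epsilon_0$.

Each $g^k-\nabla\varphi(y^k)$ is the sum of a bias of norm at most $\epsilon_0$ and a martingale difference with second moment at most $L^2$. Since $k_*$ is independent of the run,

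$$\mathbb E\Big\|\frac1T\sum_{k\in\mathcal K}\nabla\varphi(y^k)\Big\|\le9\sqrt2\,\epsilon_0+\epsilon_0+\frac L{\sqrt T}\le\frac{3\epsilon}{40}.$$

By Markov's inequality, with probability at least $1-\frac1{20}-\frac3{20}$, all $y^k$ with $k\in\mathcal K$ are within $\delta/2$ of the output, and this average has norm at most $\epsilon/2$. On that event, Lemma 1(ii) puts each $\nabla\varphi(y^k)$ within $\epsilon/2$ of the convex set $\partial_\delta f^\circ(x^{k_*-1})$. The same holds for their average, which proves stationarity.

The three counts follow from (3). Claim (i) is Lemma 5. For (ii), Lemma 6 allows

$$t=\sigma\Big(\frac{\pi_0\theta^2}{4sC_*n^2(1+\beta^2\delta^2)}\Big)^{1/\alpha}.$$

Substitute this and (2)–(3) into (5), and use $n\le ms$. ∎

**Remark 3 (scaling).** Suppose each agent's cost has a Lipschitz constant and a gap of order one, so that $L_h\asymp\sqrt m$ and $\Delta\asymp m$. Root-mean-square tolerances $\bar\delta,\bar\epsilon\le1$ per agent correspond to $\delta=\bar\delta\sqrt m$ and $\epsilon=\bar\epsilon\sqrt m$. All powers of $m$ then cancel. For fixed $K$, Theorem 1 gives $O(s\bar\delta^{-1}\bar\epsilon^{-3})$ queries, whereas [6] gives $O(n\bar\delta^{-1}\bar\epsilon^{-3})$.

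**Remark 4 (cost of a query).** When $F(\bullet,\xi)$ can be evaluated by the followers, their projection iteration is local and contracts by $\sqrt{1-\kappa^{-2}}$. From an initial error $D\ge2\tau$, it answers a query in $O(\kappa^2\log(D/\tau))$ steps. In case (ii), the accuracy thus costs only a logarithm of $m$.

For the single-stage model $F=\mathbb E\tilde F(\bullet,\zeta)$ of [1], stochastic approximation gives a valid but expensive oracle. Sampling the map avoids paying for $\tau$ in samples. Suppose each $\tilde F(\bullet,\zeta)$ satisfies Assumptions 1 and 2, and $\mathbb E\|\tilde F(w,\zeta)-F(w)\|^2\le\nu_F^2$ for all $w$. Include $B_0$ independent samples of $\zeta$ in the scenario, and use their average as the lower-level map.

By strong monotonicity, the sampled equilibrium is within $\nu_F/(\mu_F\sqrt{B_0})$ of the true one in root mean square. Theorem 1 therefore applies to the true single-stage objective $f^\circ$ once

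$$B_0\ge\big(16L_h\nu_F/(\mu_F\epsilon\sigma)\big)^2 .$$

The query and round counts are unchanged. The batch size $B_0$ does grow linearly with $n$.

## V. Lower bounds

A *cost-feedback method* knows the graph and the functions $h_i$, but a query at $x$ reveals only the numbers $h_i(x_i,z_i(x))$, $i=1,\dots,m$. Both bounds below allow centralized, randomized and adaptive methods with exact answers. They concern methods that succeed with probability at least $3/4$ on every instance of the stated family.

**Proposition 1.** (i) Fix $a\in(0,1/3)$. Let $n$ be a sufficiently large power of $2$, and put $\delta=\epsilon=n^{-a}/10$. There is a family of instances on the binary tree with $m=2n-1$ nodes, satisfying Assumptions 1–3 and 5, on which every cost-feedback method needs more than $n/8$ queries. Algorithm 1 needs $O_a(n^{3a})$ queries on this family.

(ii) For every $s\ge2$, there is a family with local dimension $s$, and with $K,L_h,\Delta$ bounded by absolute constants, on which every method needs more than $(s-1)/8$ equilibrium queries at $\delta=\epsilon=1/10$.

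*Proof.* We first record a standard fact. Let $u$ be uniform on the unit sphere of $\mathbb R^n$. After at most $n/8$ adaptive linear measurements of $u$, any estimate is within $1/5$ of $u$ with probability less than $0.64$.

To prove it, fix the method's seed, and let $\Pi$ project onto the span of the measurement vectors. By rotational invariance, the coordinates of $u$ along the successively orthonormalized measurement vectors are distributed as the first coordinates of a uniform unit vector. So $\mathbb E\|\Pi u\|^2\le1/8$, and $\|u-\Pi u\|\le1/5$ has probability at most $25/192$. Given the answers, $u-\Pi u$ has a symmetric distribution. When its norm exceeds $1/5$, an estimate can succeed for at most one of its two signs. The success probability is thus at most $1/2+25/192<0.64$.

(i) Give each leaf scalars $x_i,z_i$, and each internal node a scalar $z_i$. Take $\mathcal Z=\mathbb R^m$ and

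$$F_i=z_i-x_i\ \text{ at leaves},\qquad F_i=z_i-2^{-a}\big(z_{i'}\cos\phi_i+z_{i''}\sin\phi_i\big)\ \text{ otherwise},$$

where $i',i''$ are the children of $i$. The nonzero rows of the matrix of sines and cosines are orthonormal. Hence we may take $\mu_F=1-2^{-a}$ and $L_F=3$, while $s\le6$ and $d\le4$.

At the root, the equilibrium is $n^{-a}u^Tx$ for a unit vector $u$. Every unit vector arises in this way: choose the angles from the norms of $u$ on the subtrees, and put the signs at the last level.

Let the root's cost be $z_{\rm root}$. Let each leaf's cost be the Huber function of $x_i$ whose derivative, $\mathrm{clip}(x_i)$, is $x_i$ truncated to $[-n^{-1/2},n^{-1/2}]$. All other costs vanish. Then $L_h^2=2$, and

$$\nabla f(x)=n^{-a}u+\mathrm{clip}(x).$$

The family consists of those $u$ with $\|u\|_\infty\le n^{a-1/2}$. For them, $f(0)-\inf f=n^{-2a}/2$, so Theorem 1 gives $O_a(\epsilon^{-3})=O_a(n^{3a})$ queries.

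The gradient of $f$ is $1$-Lipschitz. Any $(\delta,\epsilon)$-stationary point therefore satisfies $\|u+n^a\,\mathrm{clip}(x)\|\le1/5$. A cost query reveals only $u^Tx$, and a uniform $u$ belongs to the family with probability at least $1-2ne^{-n^{2a}/2}$. For large $n$, success with probability $3/4$ in at most $n/8$ queries contradicts the fact above.

(ii) Use one agent with $x\in\mathbb R^{s-1}$, an unconstrained scalar $z$, and $F=z-u^Tx$ for a unit vector $u$. Let $h_1$ be $z$ plus the function of $x$ whose gradient is the projection $\Pi_{\mathbb B}(x)$ onto the unit ball. Then $f(0)-\inf f=1/2$, and each response is one linear measurement of $u$. A stationary output satisfies $\|u+\Pi_{\mathbb B}(x)\|\le1/5$, so the same fact applies. ∎

In part (i), $n=(10\epsilon)^{-1/a}$. Thus cost-feedback methods admit no size-independent polynomial bound in $1/\delta$ and $1/\epsilon$ whose exponent is independent of the conditioning. Theorem 1 gives such a bound for methods that observe the responses.

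## VI. CONCLUSIONS

For locally coupled, strongly monotone stochastic MPECs, the number of accurate equilibrium queries needed for Goldstein stationarity is governed by the size of a neighborhood. The agents need no model of the followers, no copy of the full decision, and no consensus step.

The method does need accurate responses. The accuracy is inverse-polynomial under Assumption 5, with an exponent that may be large, and is instance-dependent otherwise. We have not shown that the total lower-level sample count in the single-stage model is independent of the network size. Nor have we shown that $\delta^{-1}\epsilon^{-3}$ is optimal at fixed $s$. It remains open whether the same query bound holds at a fixed noise level per agent.

## References

[1] M. Ebrahimi, U. V. Shanbhag, and F. Yousefian, *Distributed gradient tracking methods with guarantees for computing a solution to stochastic MPECs*, arXiv:2310.09356, 2023.

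[2] M. Ebrahimi, U. V. Shanbhag, and F. Yousefian, *On the resolution of stochastic MPECs over networks: Distributed implicit zeroth-order gradient tracking methods*, arXiv:2505.22916.

[3] S. Cui, U. V. Shanbhag, and F. Yousefian, *Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs*, Math. Program., 198 (2023).

[4] Z.-Q. Luo, J.-S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, 1996.

[5] J. Outrata, M. Kočvara, and J. Zowe, *Nonsmooth Approach to Optimization Problems with Equilibrium Constraints*, Kluwer, 1998.

[6] G. Kornowski and O. Shamir, *An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization*, J. Mach. Learn. Res., 25 (2024).

[7] Y. Xia and X.-T. Yuan, *On global joint lower bounds in zeroth-order nonconvex optimization*, arXiv:2610.19652, 2026.

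[8] M. Fischer and D. Paccagnan, *Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs*, arXiv:2605.16685, 2026.

[9] P. D. Grontas, G. Belgioioso, C. Cenedese, M. Fochesato, J. Lygeros, and F. Dörfler, *BIG Hype: Best intervention in games via distributed hypergradient descent*, IEEE Trans. Automat. Control, 69 (2024).

[10] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra, *First-order methods for linearly constrained bilevel optimization*, NeurIPS, 2024.

[11] Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song, *Dimension-free decentralized nonsmooth nonconvex stochastic optimization*, arXiv:2610.05789, 2026.

[12] G. Qu, A. Wierman, and N. Li, *Scalable reinforcement learning for multiagent networked systems*, Oper. Res., 70 (2022).

[13] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974).

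[14] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco, *Fixed-sparsity matrix approximation from matrix-vector products*, arXiv:2402.09379, 2024.

[15] B. N. Kholodenko et al., *Untangling the wires: A strategy to trace functional interactions in signaling and gene networks*, Proc. Natl. Acad. Sci. USA, 99 (2002).

[16] C. Amo Alonso, F. Yang, and N. Matni, *Data-driven distributed and localized model predictive control*, IEEE Open J. Control Syst., 1 (2022).

[17] Z. Zhang and H. Zha, *Principal manifolds and nonlinear dimensionality reduction via tangent space alignment*, SIAM J. Sci. Comput., 26 (2004).

[18] A. Cutkosky, H. Mehta, and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, ICML, 2023.

[19] Q. Zhang and A. Cutkosky, *Random scaling and momentum for non-smooth non-convex optimization*, ICML, 2024.

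[20] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5 (1971).

[21] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97 (1991).

[22] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[23] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program., 13 (1977).
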